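# Velocity-Free Rigid-Body Attitude Control from Periodic Attitude Samples with No Bound on the Initial Spin Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a fully actuated rigid body whose attitude is sampled at a fixed period, whose feedback torque is held between samples, and whose angular velocity is neither measured nor bounded in advance. It is shown that aliasing, which is unavoidable for rotation about a fixed axis, can be removed on the special orthogonal group for every known inertia matrix and every period. Under almost every sequence of held torques, however small, fifteen exact samples determine the angular velocity among all vectors of $\mathbb R^3$. Two controllers are then constructed that converge from every initial state to a fixed attitude, or, with feedforward, to a sufficiently slow reference. The first obeys any prescribed bound on the feedback torque, and its robustness margin depends on the initial spin rate. The second uses torques that grow polynomially with that rate. It tolerates sensor noise and disturbances of a size independent of the initial state, and it acquires the reference in a logarithmic number of samples, which is the optimal order.

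## I. Introduction

Attitude control without rate gyros is needed when these sensors fail, saturate, or are omitted to save cost. The missing information has to be recovered from attitude measurements. Attitude sensors such as cameras and star trackers deliver these only at discrete instants, and a tumbling body may complete an unknown number of turns between two of them.

For continuous measurements, the theory is well developed. Salcudean [2] introduced a nonlinear angular velocity observer, and a switching observer with a separation property is given in [3]. Wu and Lee [1] built a smooth observer on $\mathsf{SO}(3)$ from the balance of angular momentum in the inertial frame. They combined it with a proportional-derivative controller, under bounds on the initial estimation error and on the ratio of the principal moments. A smooth observer with an almost global separation property appears in [4], and globally convergent observers are presented in [5]–[7]. Passivity-based designs such as [8] avoid estimating the velocity. All of these observe the entire path of the attitude.

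Less is known for sampled measurements. The observer and separation principle of Laila, Lovera and Astolfi [9] are semiglobal and practical. Recent identification methods are initialized from the principal logarithm of successive attitude increments [10], which presumes less than half a turn per sample. Genericity theorems for sampled observability [11], [12] concern generic systems or outputs on compact state spaces, so they do not decide the question for a given rigid body with unbounded velocity. A restriction on the spin rate may even seem necessary. For a body on a fixed axle sampled with period $h$, the rates $\omega$ and $\omega+2\pi/h$ produce identical samples under every torque.

This paper shows that no such restriction is needed in three dimensions. For any known inertia matrix and any period, the contributions are:

1. an observer that recovers any angular velocity from at most fifteen samples, under arbitrarily small held probing torques (Proposition 3);
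2. convergence from every initial state to a fixed attitude, or to a slow reference with feedforward, under an arbitrary bound on the feedback torque (Proposition 7(i));
3. the same convergence, with large torques, in logarithmic time and with a noise and disturbance margin that is uniform over all initial states (Proposition 7(ii)).

The logarithmic order is optimal. Also, every globally convergent controller has to move a body that starts at rest on the target, so the conclusions concern convergence and not Lyapunov stability (Proposition 8). To the author's knowledge, global velocity-free attitude control at a fixed sampling period has not been obtained before.

The main tool is the response of the body to a spin-up about its major or minor axis. The inertial momentum balance used in [1], [2] shows that the spin axis quickly freezes in space. Its final direction records the initial transverse velocity, regardless of the number of turns that follow.

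Several ingredients are borrowed. Fresnel integral solutions for a body under constant torque are classical; see [15]. The dimension count follows the work of Sussmann [13] and Sontag [14] on universal inputs. Energy damping is in the spirit of [16], the search through successive guesses is familiar from switching control [17], and the lower bound is a data-rate argument as in [18].

Section II states the model. The observer is developed in Section III and the controllers in Section IV. Section V contains an example and the limitations.

## II. Sampled Rigid Body Attitude Dynamics

Let $R\in\mathsf{SO}(3)$ be the attitude and $\Omega\in\mathbb R^3$ the angular velocity in the body-fixed frame. The equations of motion are

$$\dot R=R\hat\Omega,\qquad J\dot\Omega=J\Omega\times\Omega+u+d,\tag{1}$$

where $\hat xy=x\times y$, $u$ is the control torque, and $d$ is a measurable disturbance. The inertia matrix $J$ is any known symmetric positive definite matrix, with extreme eigenvalues $\lambda_m\le\lambda_M$. The body is called *spherical*, *axisymmetric* or *triaxial* if $J$ has exactly one, two or three distinct eigenvalues.

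The sampling period is taken as the unit of time. For a period $h$, replace $t,\Omega,u,d$ throughout by $t/h,\,h\Omega,\,h^2u,\,h^2d$.

The sensor returns $Y_k\in\mathsf{SO}(3)$ at $k=0,1,\ldots$. The perturbations have *level* $\delta$ if

$$\|Y_k-R(k)\|\le\delta,\qquad \|d(t)\|\le\delta\qquad\text{for all }k,t,$$

where $\|\cdot\|$ is the 2-norm. A motion with $\delta=0$ is *nominal*. A *sampled controller* computes $u_k$ deterministically from $Y_0,\dots,Y_k$ and holds it, in the body-fixed frame, on $[k,k+1)$. While a moving reference is being tracked, its known feedforward torque is added.

The inertial angular momentum $p=RJ\Omega$ and the energy $E=\frac12\Omega^\top J\Omega$ satisfy

$$\dot p=R(u+d),\qquad \dot E=\Omega^\top(u+d).\tag{2}$$

Hence solutions exist for all time, and

$$\lambda_m\|\Omega(t)\|\le\|J\Omega(0)\|+\int_0^t\|u+d\|\,dt'.\tag{3}$$

For a nominal motion with $\Omega(0)=\Omega$ and constant $u$, define $F(\Omega,u)=\Omega(1)$ and the attitude increment $H(\Omega,u)=R(0)^\top R(1)$. Both maps are real analytic, and $F(\cdot,u)$ is injective. The letter $C$ denotes constants that may change from line to line.

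## III. Angular Velocity Observer from Attitude Samples

### A. Spin-Up about a Principal Axis

Consider a right-handed principal frame, in which $J=\mathrm{diag}[J_1,J_2,J_3]$. The frame is *admissible* if $J_3$ is strictly the largest or strictly the smallest moment, or if the body is spherical. An axisymmetric body has one admissible third axis. Every other body has at least two orthogonal ones.

For a non-spherical body, the numbers $a_1=(J_3-J_2)/J_1$ and $a_2=(J_3-J_1)/J_2$ are then nonzero and have the same sign. Define

$$r=\sqrt{a_2/a_1},\qquad \kappa=a_1r,\qquad \gamma=\frac{r(J_1-J_2)}{2J_3}.$$

For a spherical body, set $r=1$ and $\kappa=\gamma=0$. For $\xi\in\mathbb C$, $z\in\mathbb R$ and $v\in\mathbb R^3$, write

$$[\xi,z]=(\operatorname{Re}\xi,\ r\operatorname{Im}\xi,\ z)\in\mathbb R^3,\qquad Pv=v_1+iv_2 .$$

We call $\xi$ the transverse part and $z$ the axial part, and $\xi^*$ denotes the complex conjugate. With $\Omega=[\xi,z]$, $u=J[b,c]$ and $d=J[f,f_3]$, Euler's equation becomes

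$$\dot\xi=i\kappa z\xi+b+f,\qquad \dot z=\gamma\operatorname{Im}(\xi^2)+c+f_3.\tag{4}$$

In particular, when $b=0$, only the disturbance changes $|\xi|$.

For $\kappa\ne0$, define the smooth function

$$K(\zeta)=\int_0^\infty e^{-i\kappa(\zeta s+s^2/2)}ds=e^{i\kappa\zeta^2/2}\int_\zeta^\infty e^{-i\kappa s^2/2}ds.\tag{5}$$

The value $K(0)$ is nonzero with argument $\pm\pi/4$, and $K'(0)=-1$. For a spherical body, set $K=0$.

**Proposition 1.** *In an admissible frame, let $T\ge1/\mu$, $\delta\le\mu^2$ and $|\xi_0|,|b|\le\mu$, with $b=0$ if the body is spherical. Start from $\Omega(0)=T[\xi_0,z_0]$, hold $u=T^2J[b,1]$ for one period, and write $\Omega(1)=T[\xi_1,z_1]$. The following hold as $\mu\to0$, uniformly in $T$ and in the other data.*

*(i) For every $z_0\in\mathbb R$, $\;z_1=z_0+T+O(\mu^2)$.*

*(ii) If $|z_0|\le1$, then $|\xi_1|=|\xi_0+K(z_0)b|+o(\mu)$.*

*(iii) If $|z_0|\le\mu$ and $b=0$, then*

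$$PR(0)^\top R(1)e_3=L\xi_0+o(\mu),$$

*where $L:\mathbb C\to\mathbb C$ is an invertible real-linear map determined by $J_1,J_2,J_3$.*

*Proof.* See the Appendix. ∎

### B. Observer Design

Let $\ell=2$ for an axisymmetric body and $\ell=1$ otherwise. We first show that no two angular velocities are aliases under all torques.

**Proposition 2.** *If $\Omega\ne\Omega'$, then some sequence of $\ell$ held torques produces different sequences of nominal attitude increments from $\Omega$ and from $\Omega'$.*

*Proof.* Let $\Omega=[\xi,z]$ in an admissible frame. Proposition 1(iii), with $\mu=\max\{1,|\xi|,|z|\}/T$, gives

$$\lim_{T\to\infty}T\,PH(\Omega,T^2Je_3)e_3=L\xi.\tag{6}$$

Thus the function $H(\Omega,\cdot)$ determines the transverse part of $\Omega$. For a triaxial or spherical body, two orthogonal axes are available, and $\Omega$ is determined.

For an axisymmetric body, suppose that $[\xi,z]$ and $[\xi',z']$ give the same two increments for all $(u_0,u_1)$. By (6), their transverse parts agree at $t=0$. They also agree at $t=1$ for every $u_0=J[b,c]$. Since $\gamma=0$, equation (4) yields

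$$\xi(1)=e^{i\kappa(z+c/2)}\xi+b\int_0^1e^{i\kappa z(1-t)}e^{i\kappa c(1-t^2)/2}dt.$$

Comparing the coefficients of $b$, we obtain

$$\int_0^1\big(e^{i\kappa z(1-t)}-e^{i\kappa z'(1-t)}\big)e^{i\kappa c(1-t^2)/2}dt=0\qquad\text{for all }c\in\mathbb R.$$

Repeated differentiation at $c=0$ shows that the bracket is orthogonal to all polynomials in $1-t^2$. These are dense in $C[0,1]$, so the bracket vanishes and $z=z'$. ∎

Large torques were used only to show that an analytic function is not identically zero. The observer does not need them.

Let $N=7\ell$. Given held torques $(u_0,\dots,u_{N-1})$, let $R_k(\Omega)$ be the nominal attitude at time $k$ starting from $(I,\Omega)$. Define the estimate error function

$$\Psi(\Omega)=\max_{1\le k\le N}\|R_k(\Omega)-Y_0^\top Y_k\|.$$

It uses fifteen samples for an axisymmetric body and eight otherwise.

**Proposition 3.** *Almost every torque sequence in $\mathbb R^{3N}$ has the following properties.*

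*(i) The map $\Omega\mapsto(R_1(\Omega),\dots,R_N(\Omega))$ is injective on $\mathbb R^3$. Thus, if $\delta=0$, then $\Omega(0)$ is the only zero of $\Psi$.*

*(ii) Let $\bar\Omega$ minimize $\Psi(\Omega)+\delta\|\Omega\|$ over $\mathbb R^3$. For each $\rho$, $\bar\Omega-\Omega(0)\to0$ as $\delta\to0$, uniformly over $\|\Omega(0)\|\le\rho$ and over perturbations of level $\delta$. The same holds if $\bar\Omega$ minimizes $\Psi$ over $\|\Omega\|\le\rho$.*

*(iii) For each $\epsilon>0$ there is $\eta>0$ such that, for all $\Omega(0)\in\mathbb R^3$ and all perturbations of level $\eta$,*

$$\Psi(0)\le\eta\quad\Longrightarrow\quad\|\Omega(0)\|\le\epsilon.$$

*Proof.* Divide the sequence into seven blocks $v_1,\dots,v_7\in V=\mathbb R^{3\ell}$, and let $X=\{(\Omega,\Omega'):\Omega\ne\Omega'\}\subset\mathbb R^6$. Let $g_j:X\times V^j\to\mathbb R$ be the sum of the squared Frobenius distances between the increments of the two nominal motions during block $j$. This function is analytic. The two velocities remain distinct because $F(\cdot,u)$ is injective. Hence, by Proposition 2, $g_j$ is not identically zero in $v_j$ for any value of its other arguments.

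We claim that $Z_j=\{g_1=\dots=g_j=0\}\subset X\times V^j$ is covered by countably many submanifolds of dimension $6+j(3\ell-1)$. This holds for $Z_0=X$. Let $\Sigma$ be one of the submanifolds covering $Z_{j-1}$. At any zero in $\Sigma\times V$, the function $g_j$ vanishes to finite order in $v_j$. So, for some multi-index $\alpha$,

$$\partial_{v_j}^\alpha g_j=0,\qquad \nabla_{v_j}\partial_{v_j}^\alpha g_j\ne0.$$

For each $\alpha$, these conditions define a hypersurface of $\Sigma\times V$, which proves the claim.

For $j=7$, the dimension is $3N-1$. The projection of $Z_7$ to $V^7=\mathbb R^{3N}$ therefore has measure zero, which shows (i).

For $\|\Omega(0)\|\le\rho$ and $0<\delta\le1$, Gronwall's inequality gives $\Psi(\Omega(0))\le C_\rho\delta$. Either choice of $\bar\Omega$ then satisfies

$$\|\bar\Omega\|\le C_\rho+\rho,\qquad \Psi(\bar\Omega)\le(C_\rho+\rho)\delta.$$

A continuous injection of a compact ball has a uniformly continuous inverse. This shows (ii).

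For (iii), define a nonconstant function on the unit sphere by $\varphi(n)=n^\top J^{-1}n$ for a non-spherical body, and $\varphi(n)=n$ for a spherical one. Let $W$ be the set of triples $(Q_1,Q_2,Q_3)\in\mathsf{SO}(3)^3$ for which some unit vector $n$ satisfies

$$\varphi(Q_k^\top n)=\varphi(n),\qquad k=1,2,3.\tag{7}$$

For fixed $n$, each equation defines an algebraic subset of $\mathsf{SO}(3)$ of dimension at most two. Hence $W$ is semialgebraic of dimension at most $2+6<9$, and it has measure zero.

The map $(u_0,u_1,u_2)\mapsto(R_1(0),R_2(0),R_3(0))$ is analytic. Its derivative at the origin is block triangular with diagonal blocks $\frac12J^{-1}$, so it is a local diffeomorphism almost everywhere. Therefore, for almost every sequence, (i) holds and the response from rest lies outside $W$.

Suppose that (iii) fails for such a sequence. Then there are motions with $\delta\to0$, $\Psi(0)\to0$ and $\|\Omega(0)\|>\epsilon$. We may take $R(0)=I$, so that $R(k)\to R_k(0)$. A bounded subsequence of the initial velocities would contradict (i). Thus $\|\Omega(0)\|\to\infty$, and we may assume that $p(0)/\|p(0)\|\to n$.

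By (2), $p$ and $\sqrt E$ change by bounded amounts on $[0,3]$. Hence the unit vector $m=R^\top p/\|p\|$ satisfies $m(k)\to R_k(0)^\top n$. Moreover, $\varphi(m(k))-\varphi(m(0))\to0$. For a non-spherical body, this follows from $\varphi(m)=2E/\|p\|^2$. For a spherical body, it follows because $\dot\Omega$ is bounded. In the limit, (7) holds with $Q_k=R_k(0)$, a contradiction. This shows (iii). ∎

A sequence with these properties is called a *probe*. Probes of arbitrarily small amplitude exist. Property (iii) provides a test for rest that cannot be deceived by any spin, however fast.

## IV. Attitude Tracking from Attitude Samples

### A. Tracking at Low Rates

Let the reference satisfy $\dot R_d=R_d\hat\Omega_d$, with $\Omega_d$ locally absolutely continuous. Its feedforward torque is $u_d=J\dot\Omega_d-J\Omega_d\times\Omega_d$, which vanishes for a fixed attitude. We say that the reference is *acquired at time* $t_*$ if

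$$\|R(t)-R_d(t)\|+\|\Omega(t)-\Omega_d(t)\|\le C\big(2^{-(t-t_*)}+\delta\big)\qquad\text{for }t\ge t_*,\tag{8}$$

with $C$ independent of the initial state and of the perturbations. The following low-rate result is conventional.

**Proposition 4.** *For each $\bar u>0$, there are $\nu\in(0,1]$ and a sampled controller $u=u_d+u_k$ with the following property. Suppose that it is started at an integer time $t_*$, from any attitude, and that $\|\Omega(t_*)\|$, $\sup\|\Omega_d\|$ and $\delta$ are at most $\nu$. Then (8) holds and $\|u_k\|\le\bar u$.*

*Proof.* Take $t_*=0$, and choose $\alpha\in\mathbb R^3$ with $\|\alpha\|\le\pi$ and $Y_0=\exp(\hat\alpha)R_d(0)$. For an integer $n$, define

$$R_r(t)=\exp\big(\max\{0,1-k/n\}\,\hat\alpha\big)R_d(t),\qquad t\in[k,k+1).$$

Between samples, $(R_r,\Omega_d)$ is a nominal motion under $u_d$. It has $n$ jumps of size at most $\pi/n$, after which $R_r=R_d$.

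Let $q=\log(R_r^\top R)^\vee$ and $e=\Omega-\Omega_d$, where $\vee$ inverts the hat map. Let $\tilde q_k$ be the value of $q(k)$ computed with $Y_k$ in place of $R(k)$. Apply $u_k=Jv_k$, where

$$v_k=-\tilde q_k-\tfrac32\bar e_k,\qquad \bar e_{k+1}=\tilde q_{k+1}-\tilde q_k+\tfrac12v_k,\qquad \bar e_0=0.$$

For small errors, between samples,

$$\dot q=e+O\big(\|q\|(\nu+\|e\|)\big),\qquad \dot e=v_k+O\big(\|e\|(\nu+\|e\|)+\delta\big).$$

Without the remainders, the noise and the jumps, $\bar e_k=e(k)$ after one step. The update is then $(q,e)\mapsto(q/2+e/4,\,-q-e/2)$, which is nilpotent. So the linear part of the recursion for $\chi_k=(q(k),e(k),\bar e_k-e(k))$ is nilpotent. In a suitable norm,

$$\|\chi_{k+1}\|\le\big(\tfrac14+C\nu+C\|\chi_k\|\big)\|\chi_k\|+C\big(\delta+n^{-1}\mathbf 1_{k<n}\big).$$

Choose a small ball, then $n$ large and $\nu$ small. The ball contains $\chi_0$ and is invariant. In it, the first factor is at most $\frac12$ and $\|Jv_k\|\le\bar u$. Iteration gives (8) at the sampling instants, and Gronwall's inequality extends it between them. ∎

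### B. Braking Maneuvers

We next construct two maneuvers that slow the body when a bound $\rho$ on its rate is given. The first uses small torques.

**Proposition 5.** *For all $\bar u,\rho,\epsilon>0$, there are $\delta_0>0$ and a sampled maneuver of fixed duration, with $\|u_k\|\le\bar u$ for all measurements, that takes $\|\Omega\|\le\rho$ to $\|\Omega\|\le\epsilon$ under perturbations of level $\delta_0$.*

*Proof.* By (2), one nominal period changes the energy by $u^\top G(\Omega,u)$, where $G=\int_0^1\Omega(t)\,dt$ is continuous. We claim that $G(\Omega,0)=0$ only if $\Omega=0$. It suffices to show that $G(\Omega,0)=0$ forces $\Omega(t)$ to be constant.

This is clear for a spherical body. For an axisymmetric body, the axial part is constant, hence zero, and then $\xi$ is constant by (4). For $J_1<J_2<J_3$, the quantity

$$\|J\Omega\|^2-2J_2E=J_3(J_3-J_2)\Omega_3^2-J_1(J_2-J_1)\Omega_1^2$$

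is conserved. If $G=0$, each of $\Omega_1,\Omega_3$ vanishes at some time, so this quantity is zero. They then vanish simultaneously, and the motion is a steady rotation. The claim follows.

Consequently, the least energy change attainable with $\|u\|\le\bar u$ is continuous in $\Omega$, nonpositive, and negative for $\Omega\ne0$. By compactness, repeated use of a minimizing torque brings any bounded set of velocities into $\|\Omega\|\le\epsilon/2$ in a common number of periods.

The maneuver first applies a probe bounded by $\bar u$, and minimizes $\Psi$ over the ball of radius $\rho$. It propagates this estimate to the end of the probe. It then applies the braking sequence computed for the propagated estimate. By Proposition 3(ii) and Gronwall's inequality on this fixed interval, the true and predicted final velocities differ by at most $\epsilon/2$ when $\delta_0$ is small. ∎

The margin in Proposition 5 depends on $\rho$. The second maneuver removes this dependence by scaling the torque with the rate.

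**Proposition 6.** *There are $\rho_0\ge2$, $\delta_0>0$ and $C$, depending only on $J$, with the following property. For every $\rho\ge\rho_0$, a sampled maneuver of at most nine periods takes $\|\Omega\|\le\rho$ to $\|\Omega\|\le\rho/2$ under perturbations of level $\delta_0$. Its torques satisfy $\|u_k\|\le C\rho^2$ for all measurements.*

*Proof.* *Step 1: doublets.* In an admissible frame, the *doublet* $(T,b)$ consists of the torque $T^2J[b,1]$ on $[0,1)$ followed by $-T^2Je_3$ on $[1,2)$. Assume the hypotheses of Proposition 1 with $|z_0|\le1$, and write $\Omega(2)=T[\xi_2,z_2]$. The second torque is axial, so (4) and Proposition 1(ii) give

$$|\xi_2|=|\xi_0+K(z_0)b|+o(\mu).\tag{9}$$

Let $S=\mathrm{diag}[-1,1,1]$. Since $-S$ is a rotation commuting with $J$, the reversed motion

$$\tilde\Omega(t)=S\Omega(2-t),\qquad \tilde R(t)=SR(2)^\top R(2-t)S,\qquad 0\le t\le1,$$

solves (1) with the torque $+T^2Je_3$ and a disturbance of the same level. It starts from $T[-\xi_2^*,z_2]$, and $\xi_2=O(\mu)$ by (9). Apply Proposition 1 to it, with a constant multiple of $\mu$ in place of $\mu$. Part (i) gives $z_1=z_2+T+O(\mu^2)$, so

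$$z_2=z_0+O(\mu^2).\tag{10}$$

If $z_0=O(\mu)$, part (iii) also applies to the reversed motion. As $PSv=-(Pv)^*$, the estimate

$$\bar\xi=\Big(L^{-1}\big((PY_2^\top Y_1e_3)^*\big)\Big)^*\tag{11}$$

satisfies $\bar\xi=\xi_2+o(\mu)$. It is bounded by a constant for all measurements.

*Step 2: two operations.* Let $\|\Omega\|\le\rho$ with $\rho\ge1$, and put $T=\max\{1,1/r\}\rho/\mu$. Then $T\ge1/\mu$ and $|\xi_0|,|z_0|\le\mu$.

A *reading* is the doublet $(T,0)$. By (9)–(11), it preserves the axial part and the modulus of the transverse part, and it returns the final transverse part as $T\bar\xi$. Each of these statements holds up to an error $T\,o(\mu)$.

A *removal* is a reading followed by the doublet $(T,-\bar\xi/K(0))$, for a non-spherical body. By (9), (10) and the continuity of $K$, it cancels the transverse part and preserves the axial part, again up to $T\,o(\mu)$.

Since $T\mu$ is a fixed multiple of $\rho$, all these errors are at most $\epsilon\rho$ once $\mu$ is small and $\delta\le\mu^2$. Here $\mu$ depends on the accuracy $\epsilon$, but not on $\rho$. The torques are at most $CT^2$.

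*Step 3: triaxial and spherical bodies.* For a triaxial body, perform a removal about the major axis and then one about the minor axis. The first makes the minor-axis component $O(\epsilon\rho)$. The second preserves that component and cancels the other two, up to $O(\epsilon\rho)$. This takes eight periods.

For a spherical body, a reading changes $\Omega$ only by $O(\delta)$. Readings about two orthogonal axes give an estimate $\bar\Omega$ with error $O(\epsilon\rho)$. Hold $-J\bar\Omega$ for one more period.

In both cases the final rate is at most $\rho/2$ if $\epsilon$ is small.

*Step 4: axisymmetric bodies.* Here $r=1$ and $\gamma=0$, so a doublet changes the axial part only by $O(\delta)$. By (5), the derivative of $|K|$ at zero is $-1/\sqrt2$. Fix $\zeta_0\in(0,1]$ such that this derivative is at most $-\frac12$ on $[-\zeta_0,\zeta_0]$.

Let $\beta>0$ be small. Take $\epsilon=\beta^2$, $\rho\ge1/\beta$ and $\delta\le\min\{\beta^2,\mu^2\}$, and set $T'=2\rho/\zeta_0$.

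First perform a removal. It leaves $\Omega=T'[\xi,\zeta]$ with $|\xi|\le\beta^2$ and $|\zeta|\le\zeta_0$. Next apply the doublet $(T',\beta)$. By (9), with $\beta$ in the role of $\mu$, the transverse part now has modulus

$$T'\beta\big(|K(\zeta)|+o(1)\big)\qquad(\beta\to0).$$

A reading for the rate bound $3\rho$ measures this modulus with error $O(\beta^2\rho)$. Thus $|K(\zeta)|$ is known up to $o(1)$, and the best fit $\bar\zeta\in[-\zeta_0,\zeta_0]$ satisfies $\bar\zeta=\zeta+o(1)$.

Finally, hold $-T'\bar\zeta Je_3$ for one period. After these nine periods, the transverse part is $O(\beta\rho)$ and the axial part is $o(1)\rho$, uniformly in $\rho$. Fixing $\beta$ small and $\rho_0=1/\beta$ completes the proof. ∎

### C. Global Convergence

The braking maneuvers need a bound on the rate, but the test for rest does not. Alternating them gives the main result.

**Proposition 7.** *Let $J$ and $\bar u>0$ be arbitrary, let $\nu$ be given by Proposition 4, and let the reference satisfy $\sup\|\Omega_d\|\le\nu$. There are two sampled controllers, neither of which uses a bound on $\Omega(0)$ or the value of $\delta$, with the following properties.*

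*(i) (Bounded torque.) For every $\rho$, there are $\delta_\rho>0$ and $t_\rho<\infty$ such that the first controller acquires the reference at a time $t_*\le t_\rho$, with $\|u_k\|\le\bar u$, for all $R(0)$, all $\|\Omega(0)\|\le\rho$ and all $\delta\le\delta_\rho$. In particular, every nominal motion converges to the reference.*

*(ii) (Uniform margin.) There are $\delta_*>0$ and $C$ such that, for every initial state in $\mathsf{SO}(3)\times\mathbb R^3$ and every $\delta\le\delta_*$, the second controller acquires the reference at a time*

$$t_*\le C\log(2+\|\Omega(0)\|).$$

*Its held torques and the angular velocity never exceed $C(1+\|\Omega(0)\|)^4$ in norm.*

*Proof.* *The test.* Fix a probe with $\|u_k\|\le\bar u$ and $\sum_k\|u_k\|\le\lambda_m\nu/3$. Take $\eta$ from Proposition 3(iii) with $\epsilon=\lambda_m\nu/(3\lambda_M)$. Throughout, require

$$\delta\le\min\{\nu,\ \eta,\ \lambda_m\nu/(3N)\}.$$

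A *test* applies this probe and is passed if $\Psi(0)\le\eta$. By (3), a passed test implies $\|\Omega\|\le\nu$ at its end, whatever happened earlier. Conversely, by continuity, there is $\epsilon_0>0$ such that the test is passed whenever the rate at its start and $\delta$ are at most $\epsilon_0$. We also require $\delta\le\epsilon_0$.

*The stages.* A stage with guess $\rho\ge\rho_0$ consists of a maneuver that takes $\|\Omega\|\le\rho$ to $\|\Omega\|\le\epsilon_0$, followed by a test.

The first controller uses the maneuver of Proposition 5 for the radius $\rho$. The second applies Proposition 6 with the bounds $\rho,\rho/2,\dots$, as long as these exceed $\rho_0$. It then applies Proposition 5 for the fixed radius $\rho_0$.

When a test is passed, the controller switches permanently to Proposition 4, which yields (8). Otherwise the next stage begins.

*The guesses.* Let $B(\rho)$ bound $\lambda_m^{-1}\sum_k(\|u_k\|+1)$ over a stage with guess $\rho$, for all measurements. Define

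$$\rho_1=\rho_0,\qquad \rho_{j+1}=\rho_j^2+\sum_{i=1}^jB(\rho_i).$$

Put $\sigma=\|J\Omega(0)\|/\lambda_m$, and let $j\ge1$ be the first index with $\rho_j^2\ge\sigma$. If stage $j+1$ is reached, then (3) bounds the rate at its start by

$$\sigma+\sum_{i=1}^jB(\rho_i)\le\rho_{j+1}.$$

Its guess is therefore correct. Its test is passed provided that $\delta$ is within the margin of its maneuver.

For initial rates in a bounded set, only finitely many indices $j$ occur. Taking the smallest of the corresponding margins shows (i).

For the second controller, all stages share one margin, which defines $\delta_*$. A stage lasts at most $C\log\rho$ periods, and summing a geometric series allows the choice $B(\rho)=C\rho^2$. Hence $\rho_i^2\le\rho_{i+1}\le C\rho_i^2$ for all $i\ge1$.

Minimality of $j$ gives $\rho_j\le C(1+\sigma)$, and so $\rho_{j+1}\le C(1+\sigma)^2$. Since $\log\rho_i$ at least doubles at each stage,

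$$t_*\le C\sum_{i=1}^{j+1}\log\rho_i\le2C\log\rho_{j+1}=O\big(\log(2+\sigma)\big).$$

The held torques and, by (3), the rates are at most $C\rho_{j+1}^2\le C(1+\sigma)^4$. This shows (ii). ∎

Both controllers are discontinuous in the data, so there is no conflict with the topological obstruction of [19].

## V. Example and Limitations

### A. An Elongated Body

Consider $J=\mathrm{diag}[1,2,5]$, the inertia simulated in [1] up to a relabeling of the axes. Its ratio $\lambda_M/\lambda_m=5$ lies outside the separation theorem of [1], which requires a ratio below three. Propositions 3 and 7 apply to it at every sampling period.

Without torque, the steady spins $\Omega=2\pi ne_1$, $n\in\mathbb Z$, all give the samples of a body at rest. For the major axis, $\kappa=\sqrt6$ and $r=\sqrt{2/3}$. By (6), one period of the torque $T^2Je_3$ deflects that axis by $2\pi nL(1)/T+o(1/T)$ as $T\to\infty$. To leading order, the deflection is proportional to the number of turns per period that the sensor had missed.

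### B. Limitations of Sampled Controllers

**Proposition 8.** *Let the desired attitude $R_d$ be fixed.*

*(i) For a body constrained to a fixed axis, no sampled controller brings every nominal motion to rest.*

*(ii) For (1), a sampled controller that keeps the nominal motion from $(R_d,0)$ at rest is not globally convergent.*

*(iii) For each $\delta>0$ there is $M\ge2$ with the following property. For any sampled controller, and any $\rho$ and integer $n\ge0$ with $M^{n+1}\le\rho^3$, some motion with $\|\Omega(0)\|\le\rho$, $d=0$ and noise of level $\delta$ has $\|\Omega(k)\|>1$ for $k=0,\dots,n$.*

*Proof.* If the angle $\vartheta(t)$ is a closed-loop motion, so is $\vartheta(t)+2\pi t$, since the samples and the torques agree. This shows (i).

In (ii), the controller returns zero torque as long as all samples equal $R_d$. The steady spin $R_d\exp(2\pi t\hat e_3)$ about a principal axis is therefore a closed-loop motion.

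For (iii), let the sensor report a nearest point of a $\delta$-net of $\mathsf{SO}(3)$ with $M\ge2$ elements. Then at most $M^k$ torque histories occur on $[0,k)$. For each of them, the flow of Euler's equation preserves volume, because its vector field is divergence free. Fix $R(0)$. The initial velocities that reach the unit ball at some $k\le n$ lie in a set whose volume is at most $\sum_{k=0}^nM^k<\rho^3$ times that of the unit ball. They cannot fill the ball of radius $\rho$. ∎

Thus the three-dimensional geometry and the probing are both necessary, and the acquisition time in Proposition 7(ii) has the optimal order.

The number of samples in Proposition 3 and the exponent four in Proposition 7(ii) are not claimed to be optimal. The second controller passes through very high rates, so it establishes what the samples make possible and is not proposed as a flight design. It is left open whether bounded torques admit a sensor noise margin independent of the initial rate. Fast references and unknown inertia matrices are not treated.

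## Appendix: Proof of Proposition 1

Take $R(0)=I$, and rescale by $s=Tt$ and $x=\Omega/T=[\xi,z]$. From now on, dots denote $d/ds$. On $0\le s\le T$,

$$\dot R=R\hat x,\qquad \dot\xi=i\kappa z\xi+b+f,\qquad \dot z=1+\gamma\operatorname{Im}(\xi^2)+f_3,$$

where $[f,f_3]=J^{-1}d/T^2=O(\mu^2/T^2)$. With $\theta(s)=\int_0^sz$,

$$e^{-i\kappa\theta(s)}\xi(s)=\xi_0+b\int_0^se^{-i\kappa\theta}ds'+O(\mu^2).\tag{12}$$

We first show that, for any $z_0$ and all $s\in[0,T]$,

$$\xi(s)=O(\mu),\qquad z(s)=z_0+s+O(\mu^2).\tag{13}$$

This is immediate for a spherical body, as is (ii). So let $\kappa\ne0$ in the next three steps.

*Transverse bound.* As long as $|\xi|\le\sqrt\mu$, we have $\frac12\le\dot z\le\frac32$ for small $\mu$. On any interval where $|z|\ge a>0$, the function $1/z$ is monotone, and integration by parts gives

$$\Big|\int e^{-i\kappa\theta}ds\Big|\le\frac3{|\kappa|a}.\tag{14}$$

The set where $|z|\le1$ has length at most four, and its complement consists of at most two intervals. Hence the integral in (12) is bounded, and $|\xi|\le C\mu<\sqrt\mu$. By continuation, this holds on $[0,T]$.

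*Axial bound.* It suffices to show that $\int_0^s\xi^2=O(\mu^2)$. The set where $|z|\le1$ contributes $O(\mu^2)$. On each remaining interval, put $y=\xi+b/(i\kappa z)$. Then $y=O(\mu)$ and

$$\dot y=i\kappa zy+g,\qquad g=f-\frac{b\dot z}{i\kappa z^2},\qquad \int|g|\,ds=O(\mu).$$

We have

$$\xi^2=y^2-\frac{2b}{i\kappa}\,\frac yz-\frac{b^2}{\kappa^2z^2},\qquad y^2=\frac{\frac d{ds}(y^2)-2yg}{2i\kappa z},\qquad \frac yz=\frac{\dot y-g}{i\kappa z^2}.$$

The functions $1/z$ and $1/z^2$ are monotone and bounded by one in modulus, and $\int z^{-2}ds\le2$. Integration by parts shows that each of the three terms of $\xi^2$ has integral $O(\mu^2)$. This proves (13), and hence (i).

*Effect of $b$.* Let $|z_0|\le1$ and $s_0=\mu^{-1/2}\le T$. On $[0,s_0]$, (13) gives $\theta=z_0s+s^2/2+O(s_0\mu^2)$. By (14), the parts of the integrals in (12) and (5) beyond $s_0$ are $O(1/s_0)$. Therefore

$$\int_0^Te^{-i\kappa\theta}ds=K(z_0)+O(s_0^2\mu^2+1/s_0)=K(z_0)+o(1).$$

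Substitution into (12) shows (ii).

*Freezing of the spin axis.* Now let the body be arbitrary, with $b=0$ and $|z_0|\le\mu$. By (13), $x-se_3=O(\mu)$. Consider the normalized inertial momentum $n(s)=RJx/(J_3s)$. Using (2), for $1\le s\le T$,

$$n-Re_3=\frac{RJ(x-se_3)}{J_3s}=O(\mu/s),$$

$$\dot n=\frac{RJ(se_3-x)}{J_3s^2}+\frac{RJ[f,f_3]}{J_3s}=O(\mu/s^2).$$

Thus, for any $s_0\in[1,T]$,

$$\|R(T)e_3-R(s_0)e_3\|\le C\mu/s_0.\tag{15}$$

On a fixed interval $[0,s_0]$, with constants depending on $s_0$,

$$R=\exp(\tfrac12s^2\hat e_3)+O(\mu),\qquad \xi=e^{i\kappa s^2/2}\xi_0+O(\mu^2).$$

Also, $\frac d{ds}Re_3=R(x\times e_3)$ and $P(x\times e_3)=-\frac i2\{(1+r)\xi+(1-r)\xi^*\}$. Hence $PR(s_0)e_3=L_{s_0}\xi_0+O(\mu^2)$, where

$$L_{s_0}\xi=-\frac i2\int_0^{s_0}\Big\{(1+r)e^{i(1+\kappa)s^2/2}\xi+(1-r)e^{i(1-\kappa)s^2/2}\xi^*\Big\}ds.\tag{16}$$

We show below that $L_{s_0}$ converges to an invertible map $L$. Together with (15), this gives

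$$|PR(T)e_3-L\xi_0|\le\mu\big(C/s_0+\|L_{s_0}-L\|+C_{s_0}\mu\big).$$

Choosing $s_0$ large and then $\mu$ small shows (iii).

*Invertibility of $L$.* Let $\Delta=J_1+J_2-J_3$. Then

$$1-a_1=\frac\Delta{J_1},\qquad 1-a_2=\frac\Delta{J_2},\qquad 1-\kappa^2=\frac{J_3\Delta}{J_1J_2}.$$

For real $c\ne0$, the integral $\int_0^\infty e^{ics^2/2}ds$ converges and has squared modulus $\pi/(2|c|)$.

If the body is spherical or $\Delta=0$, then $r=1$ and $\kappa\in\{0,1\}$. The second term of (16) is absent, and $L$ is multiplication by a nonzero number.

Otherwise $\kappa\notin\{0,\pm1\}$, and both terms of (16) converge. A map $\xi\mapsto c_1\xi+c_2\xi^*$ is singular only if $|c_1|=|c_2|$. Here that would mean $(1+r)^2|1-\kappa|=(1-r)^2|1+\kappa|$. However, using $a_1=\kappa/r$ and $a_2=\kappa r$,

$$(1+r)^2(1-\kappa)-(1-r)^2(1+\kappa)=2r\Delta\Big(\frac1{J_1}+\frac1{J_2}\Big),$$

$$(1+r)^2(1-\kappa)+(1-r)^2(1+\kappa)=\frac{2r\Delta}\kappa\Big(\frac{a_1}{J_2}+\frac{a_2}{J_1}\Big).$$

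Both expressions are nonzero, since $a_1$ and $a_2$ have the same sign. Therefore $L$ is invertible. ∎
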